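# A leave-one-out proof of the Ueki–Fueda expansion for smooth penalized likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract** Ueki and Fueda (*Annals of the Institute of Statistical Mathematics*, *62*, 413–438, 2010) found the effect, of order $n^{-2}$, that a fixed penalty has on the mean expected log-likelihood of a possibly misspecified model. This paper proves their formula without a stochastic expansion of any estimator. An exact identity for the derivative of the cross-validation criterion is combined with the law of large numbers and exchangeability. We assume i.i.d. data, a fixed dimension, a nonsingular Hessian, and three continuous derivatives of the log-density and the penalty, those of the log-density being locally dominated in $L^2$. The formula then holds for the local maximizers. It holds for the global maximizers exactly when the samples on which the two differ are negligible in expectation. This condition, which the original argument leaves implicit, cannot be omitted. We verify it for compact and for concave problems under moment assumptions.

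**Keywords** Cross-validation · Exchangeability · Kullback–Leibler information · Maximum penalized likelihood method · Model misspecification · Tuning parameter

## 1 Introduction

A penalty added to a log-likelihood trades fit for stability (Good and Gaskins 1971), and a tuning parameter $\lambda$ sets the terms of this trade. It is commonly chosen by minimizing cross-validation (CV; Stone 1974) or an information criterion (Konishi and Kitagawa 1996). An explicit formula for the best value is an attractive alternative. Wand (1999) gave one for penalized splines. For general smooth models, Ueki and Fueda (2010, Theorem 1) showed that the penalty changes the mean expected log-likelihood by
$$-\frac{a\lambda^2-2b\lambda}{2n^2}+o(n^{-2}),$$
with explicit constants $a$ and $b$. Their plug-in method estimates the maximizer $b/a$.

Their proof expands the maximum likelihood estimator (MLE) to second order and the difference between the penalized estimator and the MLE to order $n^{-2}$. It then multiplies the expansions and takes expectations term by term. Fourth derivatives appear along the way. We know of no other proof of this theorem, but there are related results. Gotoh et al. (2021) treat distributionally robust optimization by expanding the solution around its limit. Lam and Wang (2026) find gains of order $n^{-2}$ for a class of perturbed empirical optimizers. Closest in spirit is Watanabe (2015), who uses a saddle point approximation to show that a prior has the same $n^{-2}$ effect on Bayesian CV as on the average generalization loss.

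This paper replaces the expansions by one finite-sample identity. We let the weight of one observation vary from 0 to 1 and apply the fundamental theorem of calculus. This writes the derivative of CV as two terms, which are already of the final order and give $a\lambda$ and $b$ by the law of large numbers. The theorem follows on averaging, because CV on $n+1$ observations is unbiased for the loss of a fit to $n$ observations.

Both devices are classical. The unbiasedness goes back to Luntz and Brailovsky (1969) and is also used by Watanabe (2015). Differentiation in a case weight is the infinitesimal jackknife (Jaeckel 1972; Cook 1986; Giordano et al. 2019). The comparison of CV with the training loss is due to Stone (1977); see Dæhlen et al. (2026) for a rigorous general version. Our contribution is to combine them into a short proof of the expansion.

The original statement asks for sufficient smoothness, and its proof takes the expectation of an $o_p(n^{-2})$ remainder. That step needs an integrability condition, without which the formula can fail (Example 2). We therefore prove the formula for the local maximizers under explicit smoothness conditions, and give the necessary and sufficient condition for it to pass to the global maximizers.

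Section 2 fixes the setting and Sect. 3 states the theorem, with examples. Section 4 presents the identity, and Sect. 5 concludes. The assumptions and all proofs are in the Appendix.

## 2 Maximum penalized likelihood estimator

Let $X,X_1,X_2,\dots$ be i.i.d. with distribution $G$, which need not belong to the model $\{f(\cdot;\theta):\theta\in\Theta\}$. Here $\Theta\subset\mathbb R^p$ is open. Write
$$\ell(x;\theta)=\log f(x;\theta),\qquad \ell_\alpha(\theta)=\ell(X_\alpha;\theta),\qquad \eta(\theta)=E\,\ell(X;\theta),$$
and let $\theta_0$ maximize the expected log-likelihood $\eta$. Given a penalty $k$ that does not depend on $n$, the maximum penalized likelihood estimator (MPLE) $\hat\theta_\lambda$ maximizes
$$\sum_{\alpha=1}^n\ell_\alpha(\theta)-\lambda k(\theta)\tag{1}$$
over $\Theta$, or over a given subset containing a neighbourhood of $\theta_0$. The MLE $\hat\theta$ is the case $\lambda=0$. The symbol $\nabla$ denotes differentiation in $\theta$, norms are Euclidean or operator norms, and $E(Y;A)=E(Y1_A)$.

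We assume that $\ell$ and $k$ are three times continuously differentiable near $\theta_0$, that the derivatives of $\ell$ are dominated there by a square integrable function $M(X)$, and that $J=-\nabla^2\eta(\theta_0)$ is positive definite. These are (A1) and (A2) of the Appendix, which also fixes a constant $c>0$ and a small closed ball $B$ with centre $\theta_0$ and radius $r$.

As in Cramér (1946), we single out the root of the likelihood equation near $\theta_0$. Call a function $\Phi$ *regular* if
$$\|\nabla\Phi(\theta_0)\|<crn\quad\text{and}\quad\text{all eigenvalues of }-\nabla^2\Phi\text{ are at least }cn\text{ on }B.\tag{2}$$
In that case, for $\theta\in B$,
$$(\theta-\theta_0)^T\nabla\Phi(\theta)\le\|\theta-\theta_0\|\,\{\|\nabla\Phi(\theta_0)\|-cn\|\theta-\theta_0\|\},$$
and the right side is negative on the boundary. So $\Phi$ has a unique maximizer on $B$, which is interior and lies within $\|\nabla\Phi(\theta_0)\|/(cn)$ of $\theta_0$.

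Fix any $\Lambda>0$, and let $A_n$ be the event that (1) is regular for all $|\lambda|\le\Lambda$. The *local MPLE* $\tilde\theta_\lambda$ is the maximizer of (1) on $B$ if $A_n$ occurs, and is set to $\theta_0$ otherwise. We write $\tilde\theta$ for the case $\lambda=0$. The gains from penalization are
$$D_n=\eta(\hat\theta_\lambda)-\eta(\hat\theta),\qquad\tilde D_n=\eta(\tilde\theta_\lambda)-\eta(\tilde\theta).$$

## 3 Expansion of the mean expected log-likelihood

With all derivatives taken at $\theta_0$, define
$$q=J^{-1}\nabla k,\qquad V=J^{-1}E(\nabla\ell\,\nabla\ell^T)J^{-1},$$
$$d_i=\sum_{j,l=1}^p\frac{\partial^3\eta}{\partial\theta_i\partial\theta_j\partial\theta_l}V_{jl},\qquad e=E(\nabla^2\ell\,J^{-1}\nabla\ell).$$
The constants of Ueki and Fueda are
$$a=\nabla k^TJ^{-1}\nabla k,\qquad b=\operatorname{tr}(\nabla^2k\,V)+q^Td+2q^Te.$$

**Theorem 1** *Assume (A1) and (A2).*

(i) *We have $P(A_n^c)=o(n^{-1})$ and, uniformly in $|\lambda|\le\Lambda$,*
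$$E\tilde D_n=-\frac{a\lambda^2-2b\lambda}{2n^2}+o(n^{-2}).$$

(ii) *Fix $|\lambda|\le\Lambda$, and suppose that $\hat\theta_\lambda$ and $\hat\theta$ exist and converge to $\theta_0$ in probability. Then $P(D_n\ne\tilde D_n)\to0$, and*
$$E\{\eta(\hat\theta_\lambda)-\eta(\hat\theta)\}=-\frac{a\lambda^2-2b\lambda}{2n^2}+o(n^{-2})\tag{3}$$
*holds if and only if*
$$E(D_n-\tilde D_n)=o(n^{-2}).\tag{4}$$

Equation (3) is Theorem 1 of Ueki and Fueda (2010). Condition (4) involves neither $a$ nor $b$. It says that a set of samples of vanishing probability may be neglected in the expectation. Since it is necessary, it is implied by any integrability hypothesis that would justify the original argument under (A1) and (A2). It can be checked directly in standard settings, the first of which is the compact setting of White (1982) with additional moments.

**Proposition 1** *Under (A1) and (A2), each of the following implies (4), and hence (3).*

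(a) *The maximization is over a compact set $\Theta_0\supset B$, on which $\ell(x;\cdot)$ and $k$ are continuous and $\theta_0$ is the only maximizer of $\eta$. Both $M(X)$ and $\sup_{\Theta_0}|\ell(X;\theta)|$ have finite sixth moments.*

(b) *The maximization is over a convex set, on which $\ell(x;\cdot)$ is concave and $\lambda k$ is convex. The maximizers exist, $EM(X)^{10}<\infty$, and $ED_n^2=O(1)$.*

### 3.1 Examples

Both examples use the model of Example 3 in Ueki and Fueda (2010): $\ell(x;\theta)=\theta-e^\theta x$ for $x>0$, and $k(\theta)=\theta^2/2$. Take $\lambda>0$, and put $\nu=EX$. Then $\eta(\theta)=\theta-\nu e^\theta$ and $\hat\theta=-\log\bar X$. The MPLE solves $n(1-e^\theta\bar X)=\lambda\theta$, so it lies between $0$ and $\hat\theta$ and is less than $n/\lambda$.

*Example 1* Let $G$ belong to the model. Then $J=V=1$, $q=\theta_0$, $d=-1$ and $e=1$, so $a=\theta_0^2$ and $b=1+\theta_0$. Moreover, $|D_n|$ is at most a constant times $1+\bar X+1/\bar X$, whose second moment is bounded for $n\ge3$. Proposition 1(b) gives (3).

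*Example 2* Let $X=We^{-|Z|}$, where $W$ is standard exponential and $Z$ is an independent standard Cauchy variable. Then $G$ has the support of the model and all positive moments. Conditions (A1) and (A2) hold, and both estimators are interior and consistent.

For small $x$, however, $P(X\le x)$ is at least a constant times $1/\log(1/x)$. Letting $x\to0$ in $E(1/\bar X)\ge x^{-1}P(X\le x)^n$ gives $E(1/\bar X)=\infty$. Hence $\eta(\hat\theta)=-\log\bar X-\nu/\bar X$ has mean $-\infty$. In contrast, $\eta(\hat\theta_\lambda)$ is integrable because $-\bar X\le\hat\theta_\lambda<n/\lambda$. Thus $ED_n=+\infty$ for every $n$, and smoothness and consistency alone do not imply (3).

## 4 An exact formula for the derivative of CV

Take $N=n+1$ observations and give the $\alpha$th one the weight $s$:
$$\Phi_\alpha(\theta;s,\lambda)=\sum_{\beta\le N,\ \beta\ne\alpha}\ell_\beta(\theta)+s\,\ell_\alpha(\theta)-\lambda k(\theta),\qquad 0\le s\le1,\quad|\lambda|\le\Lambda.$$
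When these functions are regular, let $\theta^{(\alpha)}(s,\lambda)$ be their maximizers on $B$. The value $s=0$ gives the leave-one-out fit. The value $s=1$ gives the full fit, which is the same for all $\alpha$. Set
$$\mathrm{CV}(\lambda)=-\sum_{\alpha=1}^N\ell_\alpha\{\theta^{(\alpha)}(0,\lambda)\}.$$
With all derivatives taken at $\theta^{(\alpha)}(s,\lambda)$, define
$$H=-\nabla^2\Phi_\alpha,\qquad u=H^{-1}\nabla\ell_\alpha,\qquad v=H^{-1}\nabla k,$$
$$\psi_\alpha(s,\lambda)=u^T\nabla^2k\,u+2u^T\nabla^2\ell_\alpha\,v+\nabla^3\Phi_\alpha[u,u,v].$$
Let $\rho(\lambda)$ be the value of $\nabla k^Tv$ at $s=1$.

**Lemma 1** *If $k$ and the $\ell_\alpha$ are three times continuously differentiable on $B$ and all the $\Phi_\alpha(\cdot;s,\lambda)$ are regular, then*
$$\mathrm{CV}'(\lambda)=\lambda\rho(\lambda)-\sum_{\alpha=1}^N\int_0^1\psi_\alpha(s,\lambda)\,ds.\tag{5}$$

The formula of Theorem 1 can be read from (5). We will see that $n\rho\to a$, and that the three terms of $n^2\psi_\alpha$ have limits whose means are the three terms of $b$. The same limit, taken without expectations, gives a local form of Theorem 3 of Ueki and Fueda (2010).

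**Corollary 1** *Assume (A1), (A2), $\nabla k(\theta_0)\ne0$ and $|b/a|<\Lambda$. Then $\mathrm{CV}$ is defined with probability tending to one, and any minimizer of it on $[-\Lambda,\Lambda]$ converges to $b/a$ in probability.*

## 5 Concluding remarks

The difference $D_n$ has fluctuations of order $n^{-3/2}$ in general, while its mean has order $n^{-2}$. This is why a direct calculation needs higher-order expansions. Averaging over the omitted observation removes those fluctuations exactly, through the score equation of the full fit. What remains requires only consistency and three derivatives.

The proof does not use the fact that $f$ is a density, so it applies to any M-estimator that satisfies (A1) and (A2) and is evaluated by its own criterion. Nonsmooth penalties and growing dimension are not covered.

## Appendix A: Proofs

### Assumptions

**(A1)** On a closed ball $B\subset\Theta$ centred at $\theta_0$, the penalty $k$ and, for $G$-almost every $x$, the function $\ell(x;\cdot)$ are three times continuously differentiable. Moreover, $E|\ell(X;\theta_0)|<\infty$ and $EM(X)^2<\infty$, where
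$$M(x)=\max_{j=1,2,3}\ \sup_{\theta\in B}\|\nabla^j\ell(x;\theta)\|.$$

**(A2)** The matrix $J$ is positive definite.

By (A1), $\eta$ may be differentiated three times under the expectation, and $E\nabla\ell(X;\theta_0)=0$. Put $M_\alpha=M(X_\alpha)$ and $m=EM(X)$. Let $K$ bound the first three derivatives of $k$ on $B$, and let $3c$ be the smallest eigenvalue of $J$. Keeping $M$ and $K$ unchanged, shrink $B$ until its radius satisfies $r(m+c)\le c$.

### Preparations

All sums over $\alpha$ now run from $1$ to $N$. Let $\bar M=N^{-1}\sum_\alpha M_\alpha$ and
$$\varepsilon_n=\Big\|\frac1N\sum_\alpha\nabla\ell_\alpha(\theta_0)\Big\|+\Big\|\frac1N\sum_\alpha\nabla^2\ell_\alpha(\theta_0)+J\Big\|+|\bar M-m|+\frac{\max_\alpha M_\alpha+\Lambda K}{N}.$$
The event $S_n=\{\varepsilon_n\le cr/3\}$ is symmetric in $X_1,\dots,X_N$.

**Lemma 2** *Assume (A1) and (A2).*

(i) *$\varepsilon_n\to0$ in probability, and $E(1+\varepsilon_n;S_n^c)=o(n^{-1})$.*

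(ii) *On $S_n$, all the $\Phi_\alpha(\cdot;s,\lambda)$ are regular, and for $\theta\in B$,*
$$\|\theta^{(\alpha)}-\theta_0\|\le2\varepsilon_n/c,\qquad\|\nabla^3\Phi_\alpha(\theta)\|\le N(m+c),$$
$$\|N^{-1}\nabla^2\Phi_\alpha(\theta)+J\|\le\varepsilon_n+(m+c)\|\theta-\theta_0\|.$$

Since $\Phi_N(\cdot;0,\lambda)$ is the function (1), we have $S_n\subset A_n$, and $\theta^{(N)}(0,\lambda)=\tilde\theta_\lambda$ on $S_n$.

We also use the uniform law of large numbers (Jennrich 1969, Theorem 2). It states that if $h(x;\theta)$ is continuous in $\theta$ on a compact set and is dominated by an integrable function of $x$, then its sample means converge to $Eh(X;\theta)$ uniformly, almost surely.

### Proof of Theorem 1

*The limit of (5).* With all derivatives taken at $\theta_0$, put $w(x)=J^{-1}\nabla\ell(x)$ and
$$g(x)=w^T\nabla^2k\,w+2w^T\nabla^2\ell(x)\,q+\nabla^3\eta[w,w,q].$$
Since $E(ww^T)=V$ and $E(\nabla^2\ell\,w)=e$, we have $Eg(X)=b$.

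Take $\alpha=1$ and work on $S_n$. The following limits hold in probability, uniformly in $(s,\lambda)$. Lemma 2 gives $\theta^{(1)}\to\theta_0$ and $H/n\to J$. The uniform law of large numbers and the continuity of $\nabla^3\eta$ then give $n^{-1}\nabla^3\Phi_1(\theta^{(1)})\to\nabla^3\eta(\theta_0)$. Therefore
$$nu\to w(X_1),\qquad nv\to q,\qquad n\rho\to a,\qquad n^2\psi_1\to g(X_1).$$
By (2), $\|nu\|\le M_1/c$ and $\|nv\|\le K/c$. Hence $n\rho$ is bounded, and $n^2|\psi_1|$ and $|g(X_1)|$ are at most a constant times $M_1^2$. Dominated convergence yields
$$E\Big(\sup_\lambda|n\rho-a|;S_n\Big)\to0,\qquad E\Big(\sup_{s,\lambda}|n^2\psi_1-g(X_1)|;S_n\Big)\to0.$$
By symmetry, the second expectation is unchanged when the index $1$ is replaced by any $\alpha$. Also $n^{-1}\sum_\alpha g(X_\alpha)\to b$ in $L^1$. Multiplying (5) by $n$, we obtain
$$E\Big(\sup_{|\lambda|\le\Lambda}|n\,\mathrm{CV}'(\lambda)-(a\lambda-b)|;S_n\Big)\to0.\tag{6}$$

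*Averaging.* Let $\Delta=\ell_N(\tilde\theta_\lambda)-\ell_N(\tilde\theta)$. Since $X_N$ is independent of both estimators, $E\tilde D_n=E\Delta$. On $S_n$, the variable $-\Delta$ is the $N$th summand of $\mathrm{CV}(\lambda)-\mathrm{CV}(0)$. By symmetry and (6),
$$E(\Delta;S_n)=-\frac1N\,E\{\mathrm{CV}(\lambda)-\mathrm{CV}(0);S_n\}=-\frac{a\lambda^2/2-b\lambda+o(1)}{nN},$$
uniformly in $|\lambda|\le\Lambda$.

It remains to discard $S_n^c$. Off $A_n$ we have $\Delta=0$. On $A_n$, implicit differentiation and (2) give $\|d\tilde\theta_\lambda/d\lambda\|\le K/(cn)$. Thus $|\Delta|\le\Lambda KM_N/(cn)$ in all cases. By symmetry and Lemma 2(i),
$$E(M_N;S_n^c)=E(\bar M;S_n^c)\le E(m+\varepsilon_n;S_n^c)=o(n^{-1}).$$
So $E(|\Delta|;S_n^c)=o(n^{-2})$. Together with $P(A_n^c)\le P(S_n^c)=o(n^{-1})$, this proves (i).

If $A_n$ occurs and $\hat\theta_\lambda,\hat\theta\in B$, then $\hat\theta_\lambda=\tilde\theta_\lambda$ and $\hat\theta=\tilde\theta$, because the maximizers on $B$ are unique. This event has probability tending to one. Subtracting (i) shows that (3) and (4) are equivalent, which proves (ii). ∎

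### Proof of Corollary 1

By (6), $n\{\mathrm{CV}(\lambda)-\mathrm{CV}(0)\}$ converges to $a\lambda^2/2-b\lambda$ in probability, uniformly on $[-\Lambda,\Lambda]$. As $a>0$, the limit has the unique minimizer $b/a$. ∎

### Proof of Proposition 1

For $j\ge2$, the mean of $n$ centred i.i.d. variables with a finite $j$th moment has $j$th absolute moment $O(n^{-j/2})$ (Marcinkiewicz and Zygmund 1937). Also $E\max_\alpha M_\alpha^j\le N\,EM_1^j$. So if $EM_1^j<\infty$, then $E\varepsilon_n^j=O(n^{-j/2})$, and therefore $P(A_n^c)=O(n^{-j/2})$.

(a) Here $D_n-\tilde D_n$ is bounded and $P(A_n^c)=O(n^{-3})$. It suffices to show that $P(\hat\theta_\mu\notin B)=O(n^{-3})$ for $\mu\in\{0,\lambda\}$. We follow Wald (1949). By dominated convergence and compactness, $\Theta_0\setminus\operatorname{int}B$ is covered by finitely many relatively open sets $U\subset\Theta_0$ for which
$$h_U(X)=\sup_{\theta\in U}\ell(X;\theta)-\ell(X;\theta_0)$$
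has a negative mean. If $\hat\theta_\mu\in U$, the sample mean of $h_U$ is at least $-2|\mu|\max_{\Theta_0}|k|/n$. By Markov's inequality with the sixth moment, this has probability $O(n^{-3})$.

(b) By concavity, on $A_n$ the local maximizers are the unique global ones. Hence
$$E|D_n-\tilde D_n|=E(|D_n|;A_n^c)\le\{ED_n^2\;P(A_n^c)\}^{1/2}=O(n^{-5/2}).$$

In both cases the estimators are consistent, so Theorem 1(ii) applies. ∎

### Proof of Lemma 1

The maximizer $\theta^{(\alpha)}$ is the unique zero of $\nabla\Phi_\alpha$ in $B$, and it is interior. The implicit function theorem gives
$$\partial_s\theta^{(\alpha)}=u,\qquad\partial_\lambda\theta^{(\alpha)}=-v.$$
Put $\varphi_\alpha(s,\lambda)=\nabla\ell_\alpha^TH^{-1}\nabla k$, evaluated at $\theta^{(\alpha)}(s,\lambda)$. Then $\mathrm{CV}'(\lambda)=\sum_\alpha\varphi_\alpha(0,\lambda)$.

At $s=1$, the vector $v$ does not depend on $\alpha$, and the score equation reads $\sum_\alpha\nabla\ell_\alpha=\lambda\nabla k$. Hence $\sum_\alpha\varphi_\alpha(1,\lambda)=\lambda\rho(\lambda)$.

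The total derivative of $H$ in $s$ is $-\nabla^2\ell_\alpha-\nabla^3\Phi_\alpha[u,\cdot,\cdot]$. Differentiating the three factors of $\varphi_\alpha$ in turn,
$$\partial_s\varphi_\alpha=u^T\nabla^2\ell_\alpha\,v+u^T\big(\nabla^2\ell_\alpha+\nabla^3\Phi_\alpha[u,\cdot,\cdot]\big)v+u^T\nabla^2k\,u=\psi_\alpha.$$
So $\varphi_\alpha(0,\lambda)=\varphi_\alpha(1,\lambda)-\int_0^1\psi_\alpha\,ds$, and summing over $\alpha$ gives (5). ∎

### Proof of Lemma 2

(i) Let $\bar Y$ be the mean of $N$ centred i.i.d. real variables with finite variance. By the central limit theorem, $N\bar Y^2$ converges in distribution to a variable with the same expectation. Nonnegative integrable variables with this property are uniformly integrable (Billingsley 1999, Theorem 3.6). The variables $N^{-1}\max_\alpha M_\alpha^2\le N^{-1}\sum_\alpha M_\alpha^2$ are also uniformly integrable. Applying the first fact to each coordinate, we see that $n\varepsilon_n^2$ is uniformly integrable.

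Thus $\varepsilon_n\to0$ in probability, $P(S_n^c)\to0$, and $E(\varepsilon_n^2;S_n^c)=o(n^{-1})$. On $S_n^c$, the variable $1+\varepsilon_n$ is at most a constant times $\varepsilon_n^2$, which gives the claim.

(ii) Since $\Phi_\alpha=\sum_\beta\ell_\beta-(1-s)\ell_\alpha-\lambda k$, the definition of $\varepsilon_n$ gives
$$\|\nabla\Phi_\alpha(\theta_0)\|\le N\varepsilon_n,\qquad\|\nabla^2\Phi_\alpha(\theta_0)+NJ\|\le N\varepsilon_n,\qquad\sup_B\|\nabla^3\Phi_\alpha\|\le N(m+\varepsilon_n).$$
On $S_n$ we have $\varepsilon_n\le cr/3\le c$. The stated bounds on the third and second derivatives follow, the latter by the mean value inequality. In particular, $\|N^{-1}\nabla^2\Phi_\alpha+J\|\le2c$ on $B$, so the eigenvalues of $-\nabla^2\Phi_\alpha$ are at least $cN$. Also $\|\nabla\Phi_\alpha(\theta_0)\|\le2n\varepsilon_n<crn$. This is (2), and the bound on $\theta^{(\alpha)}-\theta_0$ follows from the remark after (2). ∎
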